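# Limits of Parameter Identification for Weighted Fictitious Play in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Mu proved that a human player who faces Fictitious Play with an unknown initial assessment in a 2×2 game needs only finitely many mistakes, provided that the machine's payoff ratio is rational. We study how far this extends when the machine gives its observations weights that are known in advance. For every positive rational ratio, we construct weights arbitrarily close to 1 against which each deterministic strategy makes linearly many mistakes for some initial assessment. We construct other such weights against which each randomized strategy makes $\Omega(\sqrt T)$ mistakes in $T$ rounds, for almost every initial assessment. When the ratio is 1, as in matching pennies, the exponent $1/2$ is optimal: for any weights, a randomized strategy makes $O(\sqrt{T\log T})$ mistakes in expectation. In any fixed finite game, and for any weights, $O(T^{2/3}\log^2T)$ expected mistakes suffice.

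**Keywords:** Repeated games · Algorithm identification · Fictitious Play · Mistake bounds

## 1 Introduction

This paper concerns a repeated game between a machine, which runs a known learning algorithm from a hidden initial state, and a human, who tries to best respond in every round. We ask how many mistakes the hidden state can force when the algorithm is Fictitious Play (FP) with time-varying weights.

FP was introduced by Brown [3], and Robinson [4] proved its convergence in zero-sum games. Many later variants weight the observations unequally. Generalised weakened FP [5] allows step sizes that tend to zero and have a divergent sum, and [6] uses forgetting factors. The exploitation of learning algorithms by an informed opponent is studied in [2,7] for FP and in [8] for no-regret learners. Freund et al. [9] study how to learn to play against unknown opponents that react to the recent history or to statistics of the whole history.

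The closest work is that of Dong and Mu [1]. They consider 2×2 games in which the machine's behavior depends on a payoff ratio $\Delta_2/\Delta_1>0$ and an unknown initial assessment. For a rational ratio, their deterministic algorithm makes only finitely many wrong forecasts. For an irrational ratio, they give numerical evidence that the mistakes never stop, and they suggest that this could help in designing algorithms that are harder to identify. The advantage obtained in this way is small, since the halving algorithm [10] makes $O(\log T)$ mistakes against ordinary FP once a bounded range for the parameter is known (Remark 1).

Two questions follow. Does finite identification survive a small, publicly known change in the weights? How large an advantage can a designer obtain by choosing the weights? We prove four results.

1. For every rational ratio, an exponentially decaying perturbation of the weights forces linearly many mistakes on each deterministic strategy, for some initial assessment (Theorem 1).
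2. For every rational ratio, there are rational weights $1+O(t^{-1/2})$ that force $\Omega(\sqrt T)$ mistakes on each randomized strategy, almost surely and for almost every initial assessment (Theorem 2).
3. If $\Delta_1=\Delta_2$, then for all weights there is a randomized strategy with $O(\sqrt{T\log T})$ expected mistakes (Theorem 3).
4. In every fixed finite game, with arbitrary real payoffs and positive weights, there is a randomized strategy with $O(T^{2/3}\log^2T)$ expected mistakes (Theorem 4).

Thus the theorem of [1] does not extend even to weights that tend to 1. On the other hand, no choice of weights gives the machine a linear advantage in mistakes over a human who randomizes. For $\Delta_1=\Delta_2$, the largest advantage is determined up to a factor $\sqrt{\log T}$. For other rational ratios we show only that its exponent lies between $1/2$ and $2/3$. The upper bounds use advance knowledge of the weights, and we make no claim about running time.

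The difficulty in the upper bounds is that each action of the human changes what must be predicted later. With general weights there are exponentially many relevant hypotheses, so halving gives only a linear bound. Our strategies therefore steer the machine away from indifference, where the fine digits of its parameter matter.

Several ingredients are classical. Theorem 1 adapts the diagonal argument against deterministic predictors (see Cover [12]). Theorem 4 uses weighted majority [11], together with a covering argument in the spirit of those for dissociated sets [15]. Keeping a state away from a switching boundary by randomness also underlies smoothed prediction of piecewise affine systems [13]. There the noise is an assumption, whereas here the human must produce it from finitely many actions and pay for it. The error-free dynamics for $\Delta_1=\Delta_2$ is the greedy choice of signs in a series, studied for harmonic weights in [14].

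Section 2 formulates the problem. Section 3 proves the two lower bounds and then the two upper bounds. Section 4 lists the remaining questions.

## 2 Problem Formulation

The machine has actions $1,\dots,m$ and payoff matrix $Q$. The human has actions $1,\dots,n$. In round $t=0,1,\dots$ they simultaneously choose $i_t$ and $j_t$. Given weights $\lambda_t>0$ and an initial assessment $\kappa_0\in[0,\infty)^n$, the machine uses the rule

$$
i_t=\min\ \arg\max_i\sum_jQ_{ij}\kappa_t(j),\qquad 
\kappa_{t+1}(j)=\kappa_t(j)+\lambda_t\mathbf 1\{j_t=j\}. \tag{1}
$$

Ordinary FP is the case $\lambda_t\equiv1$. If $\lambda_t\to1$, the normalized assessment has step size $(1+o(1))/t$, as in ordinary FP.

The human knows $Q$ and the whole sequence $(\lambda_t)$, and observes past actions. The assessment $\kappa_0$ is unknown and is fixed before play. A randomized strategy selects a deterministic strategy by means of a private random seed.

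Fix a best response $\mathrm{br}(i)$ of the human to each action $i$. Round $t$ is a *mistake* if $j_t\ne\mathrm{br}(i_t)$, and is *correct* otherwise. Let $M_T$ be the number of mistakes in rounds $0,\dots,T-1$. A human who knows $\kappa_0$ can achieve $M_T=0$.

Sections 3.1–3.3 treat the games of [1]:

| Machine \ Human | $a$ | $b$ |
|---|---|---|
| $A$ | $q_3+\Delta_1,\ w_1$ | $q_2,\ w_2$ |
| $B$ | $q_3,\ w_3$ | $q_2+\Delta_2,\ w_4$ |

Here $\Delta_1,\Delta_2>0$, $w_2>w_1$ and $w_3>w_4$, so that $\mathrm{br}(A)=b$ and $\mathrm{br}(B)=a$. Put $x_t=\Delta_1\kappa_t(a)-\Delta_2\kappa_t(b)$. The unknown parameter is $K=x_0$, which can be any real number. The machine plays $A$ exactly when $x_t\ge0$, and

$$
x_{t+1}=x_t+\lambda_tc_t,\qquad 
c_t=\begin{cases}\Delta_1,&j_t=a,\\-\Delta_2,&j_t=b.\end{cases} \tag{2}
$$

The *threshold* $\theta_t=K-x_t=-\sum_{s<t}\lambda_sc_s$ is known to the human. Round $t$ reveals whether $K\ge\theta_t$.

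When the ratio is rational, we rescale the machine's payoffs so that $\Delta_1=p$ and $\Delta_2=q$ are coprime positive integers, and we write $\nu=p+q$.

**Remark 1.** If $\lambda_t\equiv1$, then $\theta_t\equiv-t\Delta_1\pmod{\Delta_1+\Delta_2}$ whatever the human does. A bounded range for $K$ thus contains only $O(T)$ possible thresholds before round $T$, and halving makes $O(\log T)$ mistakes. For general weights there can be $2^t$ possible thresholds in round $t$.

## 3 The Identification for Weighted Fictitious Play

### 3.1 A Linear Lower Bound for Deterministic Strategies

**Theorem 1.** *Let $\Delta_1=p$ and $\Delta_2=q$ be coprime positive integers, let $0<\epsilon\le1$, and set $\lambda_t=1-\epsilon(2\nu)^{-t-1}$. For every deterministic strategy there is $K\in(-1,1)$ such that $M_T\ge T/\nu^2$ for all $T$. If $p=q=1$, then $M_T\ge T/2$.*

*Proof.* Run the strategy against an auxiliary opponent, defined as follows. Let $z_t=\sum_{s<t}c_s$. The opponent plays $A$ if $z_t>0$ and $B$ if $z_t<0$. If $z_t=0$, it plays $A$ exactly when the human is about to play $a$. This defines an infinite sequence $(c_t)$, and every round with $z_t=0$ is a mistake.

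Put $\delta_t=1-\lambda_t$ and $K=\sum_{s\ge0}\delta_sc_s$. Along this sequence of actions, (2) gives

$$x_t=z_t+\sum_{s\ge t}\delta_sc_s .$$

We have $1\le|c_s|\le\nu-1$ and $\sum_{s>t}\delta_s|c_s|<\delta_t$. So the last sum in the display has the sign of $c_t$, and its modulus is less than $\nu\delta_t\le1/2$. Since $z_t$ is an integer, the machine with parameter $K$ produces the same play as the auxiliary opponent.

Let $D_t$ be the distance from $z_t$ to $[-q,p]$. A mistake raises $D_t$ by at most $\nu-1$. A correct round never raises it, and lowers it by at least 1 when $D_t>0$. Hence at most $(\nu-1)M_T$ correct rounds before $T$ have $D_t>0$.

If $\nu$ divides $t$, then $z_t\equiv pt\equiv0\pmod\nu$, so either $z_t=0$ or $D_t>0$. Counting these rounds gives $T/\nu\le M_T+(\nu-1)M_T$.

If $p=q=1$, each mistake raises $|z_t|$ by 1 and each correct round lowers it by 1. Therefore $M_T\ge T/2$. ∎

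### 3.2 A Lower Bound for Randomized Strategies

The parameter in Theorem 1 is tailored to the strategy. The next construction works for almost every parameter and also withstands randomization.

**Theorem 2.** *Let $\Delta_1=p$ and $\Delta_2=q$ be coprime positive integers, and let $\epsilon>0$. There are rational weights with $1\le\lambda_t\le1+\epsilon$ and $\lambda_t=1+O(t^{-1/2})$ such that, for every randomized strategy and Lebesgue-almost every $K\in\mathbb R$,*

$$\liminf_{T\to\infty}\frac{M_T}{\sqrt T}\ge\frac1{32\nu^3}\qquad\text{almost surely.}$$

By Fatou's lemma, the same bound holds for $\mathbb E M_T$.

We first define the weights. Fix $j_0\ge2$ with $2^{-j_0}\le\min\{\epsilon,1/(2\nu)\}$, and divide time as follows.

- Time consists of consecutive *stages* $j=j_0,j_0+1,\dots$.
- Stage $j$ consists of *epochs* with indices $k=j,j+1,\dots,2^j$.
- Each epoch of stage $j$ consists of $10\nu^52^j$ *periods* of $\nu$ rounds each.

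In an epoch with index $k$, the first round of every period has weight $1+2^{-k}$. All other rounds have weight 1.

Let $T_j$ be the number of rounds up to the end of stage $j$. Then

$$T_j\le\sum_{i\le j}10\nu^64^i\le16\nu^64^j. \tag{3}$$

Since $\lambda_t-1\le2^{-j}$ in stage $j$, the weights have the stated size.

Call epoch $k$ of stage $j$ *fresh* if $k>2^{j-1}$. Each $k>2^{j_0-1}$ is the index of exactly one fresh epoch. Until the end of that epoch, all thresholds are multiples of $2^{-k}$.

The next lemma shows that the epochs are too long for a human with few mistakes to keep the threshold away from $K$.

**Lemma 1.** *Suppose that $|K|\le2^j$ and $M_{T_j}\le2^j$. In each fresh epoch $k$ of stage $j$, the threshold takes both values $2^{-k}\lfloor2^kK\rfloor$ and $2^{-k}(\lfloor2^kK\rfloor+1)$.*

*Proof.* Let $W=[-q,p)$. Call a period *regular* if it starts with $x\in W$ and contains no mistake. Put $I=2\nu^22^j$.

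**Step 1: At most $I$ periods before $T_j$ are irregular.**

Let $D$ be the distance from $x$ to $W$. A correct round of weight 1 replaces $D$ by at most $(D-1)_+$, and it ends in $W$ if $D<1$. The extra weight in the first round of a period moves $x$ by at most $1/2$.

A period has at least two rounds. So a period without mistakes ends in $W$ if it starts with $D\le1$, and it lowers $D$ by at least 1 otherwise. Any period raises $D$ by at most $\nu^2$. Hence at most $|K|+\nu^2M_{T_j}\le(1+\nu^2)2^j$ periods without mistakes start with $D>1$.

An irregular period is the very first period, or contains a mistake, or follows a period with a mistake, or follows one of the periods just counted. Their number is at most

$$1+2\cdot2^j+(1+\nu^2)2^j\le I.$$

**Step 2: Each epoch $k$ of stage $j$ contains $\nu$ consecutive regular periods that start in $Z=[-q\delta,p\delta)$, where $\delta=2^{-k}$.**

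At the start of a period, let $y\in W$ be the residue of $x$ modulo $\nu$. Since $p\equiv-q\pmod\nu$, a period changes $y$ by $\delta c$ modulo $\nu$, where $c\in\{p,-q\}$ belongs to its first round. A regular period sends $y$ to $y-q\delta$ if $y\ge0$, and to $y+p\delta$ otherwise.

Define

$$
\varphi(y)=\begin{cases}y/p,&y\ge0,\\-y/q,&y<0,\end{cases}
\qquad e(y)=\left(\frac{\varphi(y)}\delta-1\right)_+ .
$$

The function $\varphi$ is 1-Lipschitz on the circle $\mathbb R/\nu\mathbb Z$ and takes values in $[0,1]$. The potential $e$ vanishes on $Z$, and it behaves as follows.

- A regular period that starts in $Z$ ends in $Z$.
- A regular period that starts outside $Z$ either ends in $Z$ or lowers $e$ by at least $\min\{p/q,q/p\}\ge1/\nu$.
- An irregular period raises $e$ by at most $\nu$.

We prove Step 2 by induction over the epochs, together with the bound $e\le3\nu I$ at the start of each epoch. In the first epoch of the stage, $e\le2^j\le3\nu I$.

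Suppose that an epoch starts with $e\le3\nu I$. At most $\nu(3\nu I+\nu I)$ of its regular periods both start and end outside $Z$. At most $I+1$ of its regular periods enter $Z$, because only irregular periods can leave $Z$. So the number of its periods that are irregular or start outside $Z$ is at most

$$4\nu^2I+2I+1<5\nu^2I.$$

The epoch splits into $5\nu^2I$ groups of $\nu$ consecutive periods, and one group therefore has the required property.

After that group, $e$ stays at most $\nu I$ until the end of the epoch. When $\delta$ is halved, the new potential is at most $2\nu I+1\le3\nu I$. This completes the induction.

**Step 3: Both thresholds occur.**

At the starts of the $\nu$ periods from Step 2 we have $x=y$, and $\lfloor x/\delta\rfloor$ advances by $p$ modulo $\nu$. As $\gcd(p,\nu)=1$, it takes every value in $\{-q,\dots,p-1\}$, including $0$ and $-1$. In a fresh epoch, $\theta=K-x$ is a multiple of $\delta$. These two values of $\lfloor x/\delta\rfloor$ give the two stated thresholds. ∎

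*Proof of Theorem 2.* By Fubini's theorem, it suffices to consider a deterministic strategy and to take $K$ uniform on $[K_0,K_0+1)$ for an arbitrary integer $K_0$. Write $K=K_0+\sum_{i\ge1}\zeta_i2^{-i}$ with independent fair bits $\zeta_i$. For $k>2^{j_0-1}$, put

$$\mu_k=K_0+\sum_{i<k}\zeta_i2^{-i}+2^{-k}.$$

Almost surely, $K\ge\mu_k$ if and only if $\zeta_k=1$. The comparison of $K$ with any other multiple of $2^{-k}$ is determined by $\zeta_1,\dots,\zeta_{k-1}$.

Let $\tau_k$ be the first round with threshold $\mu_k$, provided that such a round occurs by the end of the fresh epoch $k$. The existence of $\tau_k$, and the human's action in that round, depend only on $\zeta_1,\dots,\zeta_{k-1}$. Set $g_k=1$ if $\tau_k$ exists and that action is $b$, and set $g_k=0$ otherwise.

The variables $E_k=\mathbf 1\{g_k\ne\zeta_k\}$ are then independent fair bits. If $\tau_k$ exists and $E_k=1$, round $\tau_k$ is a mistake. These rounds are distinct, because the $\mu_k$ are distinct.

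Let $2^j\ge|K|$. The number $\mu_k$ is one of the two thresholds in Lemma 1. So either $M_{T_j}>2^j$, or $\tau_k$ exists for every $k$ with $2^{j-1}<k\le2^j$. In both cases

$$M_{T_j}\ge\sum_{2^{j-1}<k\le2^j}E_k=\left(\tfrac14+o(1)\right)2^j$$

almost surely, by the strong law of large numbers. For $T_j\le T<T_{j+1}$, inequality (3) gives $\sqrt T\le8\nu^32^j$. The theorem follows. ∎

**Remark 2.** The mistakes also cost payoff. Assume $w_2>w_3>\max\{w_1,w_4\}$, the case treated in [1]. Fix $K$, and use the weights of Theorem 1 or Theorem 2. In both cases $\sum_{t<T}|\lambda_t-1|=O(\log T)$.

Let $X_b$ count the plays of $b$, and let $N_{Aa}$ and $N_{Bb}$ count the two kinds of mistakes. By (2), $\nu X_b=pT-x_T+O(\log T)$. A negative $x_t$ decreases only at the outcome $Bb$, and then by at most $\nu$, so $-x_T\le\nu N_{Bb}+O(1)$. With $v=(pw_2+qw_3)/\nu$, the human's total payoff is

$$
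\begin{aligned}
&w_3T+(w_2-w_3)X_b-(w_3-w_1)N_{Aa}-(w_2-w_4)N_{Bb}\\
&\qquad\le vT-\bigl(w_3-\max\{w_1,w_4\}\bigr)M_T+O(\log T).
\end{aligned}
$$

An informed human who always best responds keeps $x_t$ bounded and earns $vT+O(\log T)$. Both lower bounds therefore hold, up to constants, for the payoff lost through not knowing $K$.

### 3.3 A Nearly Optimal Algorithm for $\Delta_1=\Delta_2$

Rescale so that $\Delta_1=\Delta_2=1$. Write $\sigma_t=+1$ for the action $b$ and $\sigma_t=-1$ for the action $a$. Then

$$x_{t+1}=x_t-\sigma_t\lambda_t,$$

and round $t$ is correct if and only if $\sigma_t=\operatorname{sgn}x_t$, where $\operatorname{sgn}0=+1$.

The values of $K$ consistent with the rounds before $t$ form an interval $[l_t,h_t)$, possibly unbounded, of length $L_t>0$. When $L_t<\infty$, the *bisection rule* plays $+1$ if and only if $\theta_t\le(l_t+h_t)/2$. A mistake of this rule implies

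$$l_t<\theta_t<h_t,\qquad |x_t|\le L_{t+1}\le L_t/2. \tag{4}$$

Fix the horizon $T$ and set

$$H=\log_2T+6,\qquad N=\left\lceil\tfrac12\sqrt{TH}\right\rceil,\qquad r=TH/N.$$

An *exit* at round $t$ is a sequence of signs $\beta_t=+1,\beta_{t+1},\dots,\beta_{T-1}$ with the following property. For every starting value $\xi_t\in[0,L_t]$, the sequence $\xi_{s+1}=\xi_s-\beta_s\lambda_s$ satisfies $\beta_s\xi_s>0$ for all but at most $r$ indices $s\in[t,T)$.

Call round $t$ *open* if $L_t<\infty$, $l_t<\theta_t<h_t$, and an exit at $t$ exists. This depends only on the weights and the observed history.

> **Algorithm 1.** In round $t$:
> 1. If $L_t=\infty$, play $+1$ when $h_t=\infty$, and play $-1$ otherwise.
> 2. If $L_t<\infty$ and the round is not open, use the bisection rule.
> 3. If the round is open, choose an exit $\beta$ and choose $\sigma_t$ by a fair coin. If the round turns out to be correct, abandon these rules and play $\sigma_t\beta_s$ in every later round $s$.

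**Theorem 3.** *Let $\Delta_1=\Delta_2$. For all positive weights, every horizon $T\ge1$ and every $K\in\mathbb R$, Algorithm 1 satisfies*

$$\mathbb EM_T\le4\sqrt{T(\log_2T+6)}+7.$$

The main point is that an exit can be built from any run in which bisection makes many mistakes.

**Lemma 2.** *Start from any history whose consistent interval is bounded, and use the bisection rule in all remaining rounds before $T$. If this run has at least $2N+1$ mistakes, then one of its first $2N+1$ mistakes occurs in an open round.*

*Proof.* **Step 1: We find a scale that the run rarely visits.**

Among the first $2N+1$ mistakes, choose rounds $t_1<\dots<t_{N+1}$ with the same action. Put $d_i=|x_{t_i}|$ and $\ell_i=L_{t_i}$.

Let $i\le N$ and $t'=t_{i+1}$. If the common action is $+1$, then

$$L_{t'+1}=\theta_{t'}-l_{t'}\le h_{t'}-\theta_{t'}\le\theta_{t_i}-K=d_i.$$

If it is $-1$, then

$$L_{t'+1}=h_{t'}-\theta_{t'}\le\theta_{t'}-l_{t'}\le K-\theta_{t_i}=d_i.$$

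Thus $d_i>0$. By (4), we also have $\ell_{i+2+g}\le2^{-g}d_i$ whenever $g\ge0$ and the index is defined.

Consider the intervals

$$V_i=[\,d_i/(4T),\ 2\ell_i\,],\qquad i=1,\dots,N.$$

If $g>\log_2(8T)$, then $V_{i+2+g}$ lies strictly below $V_i$. Hence each real number belongs to at most $H$ of these intervals. By averaging, there is an $i$ such that $|x_s|\in V_i$ in at most $TH/N=r$ rounds $s$ of the run.

**Step 2: We build an exit by reflecting pieces of the run.**

For this $i$, write $t=t_i$, $d=d_i$ and $L=\ell_i$. Call a round $s>t$ *small* if $|x_s|<d/(4T)$. Define signs by $e_t=\sigma_t$ and, for $s>t$,

$$e_s=\begin{cases}\sigma_s,&s\text{ is small},\\ e_{s-1},&\text{otherwise}.\end{cases}$$

Let $\beta_s=e_s\sigma_s$. Then $\beta_t=+1$, and $\beta_s=+1$ in every small round.

Take any $\xi_t\in[0,L]$, let $\xi_s$ evolve under $\beta$, and put $u_s=\xi_s-e_sx_s$. Round $t$ is a mistake, so $u_t=\xi_t+d$. By (4), this lies in $[d,3L/2]$. The two recursions give

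$$u_{s+1}-u_s=(e_s-e_{s+1})x_{s+1}.$$

This difference vanishes unless $s+1$ is small, in which case its modulus is below $d/(2T)$. Consequently $d/2<u_s<2L$ for all $s\in[t,T)$.

If $s$ is small, then $\beta_s\xi_s=\xi_s>d/2-d/(4T)>0$. If $|x_s|>2L$, then bisection is correct in round $s$ by (4), and

$$\beta_s\xi_s=\sigma_sx_s+\beta_su_s=|x_s|+\beta_su_s>0.$$

Every other round $s\ge t$ has $|x_s|\in V_i$, and there are at most $r$ of them. So $\beta$ is an exit. By (4), round $t$ is open. ∎

*Proof of Theorem 3.* Rule 1 makes at most two mistakes, because each one makes another endpoint of the consistent interval finite. By Lemma 2, an uninterrupted stretch of Rule 2 contains at most $2N$ mistakes.

Each coin toss gives a correct round with conditional probability $1/2$. The number $F$ of failed tosses therefore satisfies $\mathbb EF\le1$.

After a successful toss in round $t$, we have $\sigma_tx_t\in[0,L_t]$. Applying the definition of an exit to $\xi_s=\sigma_tx_s$ shows that at most $r$ further mistakes occur. Hence

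$$M_T\le2+2N(F+1)+F+r,$$

and $\mathbb EM_T\le3+4N+TH/N\le4\sqrt{TH}+7$. ∎

### 3.4 The Identification in General Finite Games

The reflection in Lemma 2 requires $\Delta_1=\Delta_2$. In a general game we instead play random patterns on a few blocks of rounds. The patterns are chosen so that later actions cannot cancel their effect.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $m\times n$ game, all positive weights and every horizon $T\ge2$, there is a randomized strategy such that, for every initial assessment,*

$$\mathbb EM_T\le C\,m^4n\,T^{2/3}\log^2T.$$

*Proof.* We may assume that $m,n\ge2$ and that $T$ is a power of 2. A *block* is a dyadic interval of rounds in $[0,T)$. Blocks have $\Lambda=1+\log_2T$ possible lengths. Set

$$P=\binom m2,\qquad k=\lceil\Lambda T^{1/3}\rceil,\qquad\omega=\frac{4\Lambda\ln T}{k}\le\frac{4\ln T}{T^{1/3}}.$$

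If $P\omega>1$, the claim follows from $M_T\le T$. So assume $P\omega\le1$.

**Step 1: We assign a resolution to each round.**

Fix a pair $\pi=(i,i')$ of machine actions with $i<i'$. All objects in Steps 1 and 2 depend on $\pi$. Put

$$
K^\pi=\sum_j(Q_{ij}-Q_{i'j})\kappa_0(j),\qquad 
g_s(j)=\lambda_s(Q_{i'j}-Q_{ij}),\qquad 
\theta_u=\sum_{s<u}g_s(j_s).
$$

In round $u$, the machine ranks $i$ above $i'$ exactly when $K^\pi\ge\theta_u$. These $P$ comparisons determine its action.

For an interval $J$ of rounds, define

$$
\mathcal D(J)=\Bigl\{\sum_{s\in J}\bigl(g_s(j_s)-g_s(j'_s)\bigr):\ j_s,j'_s\in\{1,\dots,n\}\Bigr\},
\qquad \mathcal D(\emptyset)=\{0\}.
$$

This set is finite and symmetric, and it contains 0. Concatenating two intervals adds their sets. For a block $J=[s,t)$ and $t\le u<T$, let

$$\rho(J,u)=\max_{z\in\mathcal D(J)}\operatorname{dist}\bigl(z,\mathcal D([t,u))\bigr).$$

Let $\eta_u$ be the $k$-th largest of the numbers $\rho(J,u)$ over blocks $J\subseteq[0,u)$, counted with multiplicity. Take $\eta_u=0$ if there are fewer than $k$ such blocks. The resolution

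$$\varepsilon_u=\min_{u\le v<T}\eta_v$$

is nondecreasing in $u$.

If $\varepsilon_u>0$, call a block $J\subseteq[0,u)$ *$u$-separating* when $\rho(J,u)\ge\varepsilon_u$. There are at least $k$ such blocks.

Suppose that $J=[s,t)$ is separating for some round, and let $u^*$ be the last such round. Choose two action patterns on $J$ whose contributions to the threshold differ by a number $z_J$ attaining $\rho(J,u^*)$. Both $\mathcal D([t,u))$ and $\varepsilon_u$ are nondecreasing in $u$. Therefore

$$\operatorname{dist}\bigl(z_J,\mathcal D([t,u))\bigr)\ge\varepsilon_u\quad\text{whenever }J\text{ is }u\text{-separating}. \tag{5}$$

On every other block, choose two arbitrary patterns.

**Step 2: All possible values of $\theta_u$ are covered by at most $G=2^{nk(\Lambda+k+1)}$ closed intervals of radius $\varepsilon_u$.**

An interval of radius 0 is a point. Choose $v\ge u$ with $\eta_v=\varepsilon_u$, and call a block $J\subseteq[0,v)$ *strong* if $\rho(J,v)>\varepsilon_u$. Fewer than $k$ blocks are strong.

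Partition $[0,v)$ into at most $\Lambda$ blocks, and repeatedly halve any strong piece of length greater than 1. This leaves at most $\Lambda+k$ pieces. Each piece is either a strong singleton or is not strong.

List the numbers $g_s(j)-g_s(1)$, for strong singletons $\{s\}$ and $j\ge2$, as $\gamma_1,\dots,\gamma_d$. Then $d+1\le nk$. For an integer $R\ge0$, let

$$\mathcal E(R)=\Bigl\{\sum_{l=1}^da_l\gamma_l+\xi:\ a_l\in\mathbb Z,\ |a_l|\le R,\ |\xi|\le R\varepsilon_u\Bigr\}.$$

We go through the pieces from right to left, starting from $\mathcal D(\emptyset)\subseteq\mathcal E(0)$. Suppose that $\mathcal D([t,v))\subseteq\mathcal E(R)$ and that the next piece is $J=[s,t)$. If $J$ is a strong singleton, then $\mathcal D(J)\subseteq\mathcal E(1)$. Otherwise

$$\mathcal D(J)\subseteq\mathcal D([t,v))+[-\varepsilon_u,\varepsilon_u]\subseteq\mathcal E(R+1).$$

In both cases $\mathcal D([s,v))\subseteq\mathcal E(2R+1)$.

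It follows that $\mathcal D([0,v))\subseteq\mathcal E(R)$ with $R=2^{\Lambda+k}-1$. This set is covered by $(2R+1)^{d+1}\le G$ intervals of radius $\varepsilon_u$. The possible values of $\theta_u$ lie in a translate of $\mathcal D([0,u))\subseteq\mathcal D([0,v))$, which proves Step 2.

**Step 3: We define the strategy.**

For each $\pi$, let $F^\pi$ be the set of endpoints of the covering intervals for all $u<T$. Call two initial assessments equivalent if, for every $\pi$, their values $K^\pi$ stand in the same relation ($<$, $=$ or $>$) to each point of $F^\pi$. There are at most $\mathcal N=(4TG+1)^P$ classes.

Choose one assessment from each class and call it an *expert*. An expert forecasts the action that (1) would produce from that assessment and the human's actual past actions.

> **Algorithm 2.**
> 1. Before play, give each block at most one label, independently of the other blocks. Each pair $\pi$ is the label with probability $\omega$. Also toss an independent fair coin for each block.
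> 2. Call a labelled block *active* if no larger block containing it is labelled. Active blocks are disjoint. On an active block with label $\pi$, play one of its two patterns for $\pi$, as selected by its coin.
> 3. Start all experts with vote 1. In every round, forecast an action with the largest total vote, breaking ties in a fixed order. Afterwards halve the votes of the experts that were wrong.
> 4. Outside active blocks, best respond to the forecast.

The expected number of rounds in active blocks is at most $\Lambda P\omega T$.

Let $Y$ be the number of errors of the expert equivalent to the true $\kappa_0$. Each wrong forecast of the algorithm multiplies the total vote by at most $3/4$, and the final total is at least $2^{-Y}$. As in [11], there are therefore at most $3(Y+\log_2\mathcal N)$ wrong forecasts. Hence

$$\mathbb EM_T\le\Lambda P\omega T+3\,\mathbb EY+3\log_2\mathcal N. \tag{6}$$

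This expert can err in round $u$ only if, for some pair $\pi$,

$$\varepsilon_u>0\quad\text{and}\quad|K^\pi-\theta_u|\le2\varepsilon_u. \tag{7}$$

Indeed, if $\varepsilon_u=0$, then $\theta_u\in F^\pi$ and the expert makes the right comparison. If $|K^\pi-\theta_u|>2\varepsilon_u$, then $K^\pi$ lies outside a covering interval that contains $\theta_u$, and the expert's value lies on the same side of that interval.

**Step 4: We bound the probability of (7).**

Fix $\pi$ and $u$ with $\varepsilon_u>0$. There is a family $\mathcal J$ of at least $k/\Lambda$ $u$-separating blocks of equal length. Each lies inside a larger labelled block with probability at most $\Lambda P\omega$. By Markov's inequality, the probability that this happens for more than half of $\mathcal J$ is at most $2\Lambda P\omega$.

Condition on labels of the longer blocks for which it happens for at most half of $\mathcal J$. Let $h$ be the number of blocks of $\mathcal J$ that are active with label $\pi$. Conditionally,

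$$\mathbb E\,2^{-h}\le(1-\omega/2)^{k/(2\Lambda)}\le e^{-\omega k/(4\Lambda)}=1/T.$$

Now condition on all labels, and on all coins except those of these $h$ blocks. The play is then a function of $h$ fair coins.

Take two different outcomes of these coins, and let $J=[s,t)$ be the first block where they differ. The two plays agree before round $s$. Their values of $\theta_u$ therefore differ by $\pm z_J$ plus an element of $\mathcal D([t,u))$. By (5), this difference has modulus at least $\varepsilon_u$.

So at most 5 of the $2^h$ outcomes satisfy (7). Altogether, (7) has probability at most $2\Lambda P\omega+5/T$. Summing over $\pi$ and $u$ gives

$$\mathbb EY\le2\Lambda P^2\omega T+5P.$$

Finally, $\Lambda\omega T=O(T^{2/3}\log^2T)$ and $\log_2\mathcal N=O(Pnk^2)=O(PnT^{2/3}\log^2T)$. Substituting these bounds in (6) proves the theorem. ∎

**Remark 3.** The horizon need not be known. Theorems 3 and 4 hold for every initial assessment, so the algorithms can be restarted on consecutive intervals of lengths $2,4,8,\dots$. This changes the bounds only by constant factors.

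## 4 Conclusions and Future Work

Finite identification for rational payoff ratios is not stable under small changes in the weights. Known perturbations that tend to zero can force linearly many mistakes on deterministic strategies, and $\Omega(\sqrt T)$ mistakes on randomized ones. Randomization nevertheless gives a sublinear bound in every finite game, for all weights known in advance. For $\Delta_1=\Delta_2$, the minimax expected number of mistakes against the worst weights lies between constant multiples of $\sqrt T$ and $\sqrt{T\log T}$.

Three questions remain open. The first is whether the factor $\sqrt{\log T}$ can be removed. The second is to find the optimal exponent, between $1/2$ and $2/3$, for other rational ratios and for finite games in general. The third is whether comparable upper bounds can be achieved in polynomial time.
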